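# The Cost of Approximating a Dynamic Chain Event Graph by an $N$ Time-Slice Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $N$ Time-Slice Dynamic Chain Event Graph ($N$T-DCEG) remembers only its most recent time-slices, whereas a finite Dynamic Chain Event Graph (DCEG) may remember an event for ever. We determine the cost of this restriction for non-terminating processes that repeat one event tree in every time-slice and have positive probabilities. For each finite DCEG of this kind, the least number of positions of an $N$T-DCEG within Kullback–Leibler rate $\varepsilon$, with $N$ unrestricted, has order exactly $1$, $\log(1/\varepsilon)$ or $\log^2(1/\varepsilon)$. The constants depend on the DCEG, and the order can be read from its graph. The last order arises precisely when no sequence of events resets the recurrent part of the graph. In that case a context tree needs $\varepsilon^{-\Omega(1)}$ contexts. All three orders occur for DCEGs with two positions.

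## 1. Introduction

A Dynamic Chain Event Graph (DCEG) [1] describes a discrete process by folding an infinite coloured event tree into a graph, as a Chain Event Graph [2] does for a finite tree. Collazo and Smith [3] singled out the $N$ Time-Slice DCEGs ($N$T-DCEGs), in which a time-slice depends on earlier ones only through the last $N-1$. They proved that these models have finite graphs [3, Theorem 3] and project onto finite Markov chains [3, Theorem 4]. The class includes the discrete $N$ time-slice Dynamic Bayesian Networks [4].

However, a finite DCEG need not be an $N$T-DCEG for any $N$. A modeller who wants to use the methods of [3] must then approximate it. We study this problem for non-terminating processes with the same event tree in each time-slice and positive probabilities. We have three objectives:

1. We prove lower bounds on the size of any $N$T-DCEG that approximates a given finite DCEG, whatever the value of $N$.
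2. We construct $N$T-DCEGs that attain these bounds up to constant factors and need no new stages.
3. We show that exactly three orders of growth occur, and give a graphical criterion for each.

**Example 1.** Consider a simple variant of the prison setting of [3]. An inmate lives in the east or the west wing, starting in the east. Each week is either quiet (event $0$) or has an incident (event $1$). An incident has probability $0.1$ in the east wing and $0.3$ in the west wing. Only these events appear on the tree. The prison follows one of three rules.

| Rule | After a quiet week | After an incident |
|---|---|---|
| 1 | go to the east wing | go to the west wing |
| 2 | go to the east wing | change wing |
| 3 | stay in the same wing | change wing |

Each rule gives a DCEG with two positions. Rule 1 gives a 2T-DCEG. We will see that the smallest $N$T-DCEG within Kullback–Leibler rate $\varepsilon$ has $\Theta(\log(1/\varepsilon))$ positions under Rule 2 and $\Theta(\log^2(1/\varepsilon))$ positions under Rule 3.

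The closest earlier work is by Travers and Crutchfield [5, 6]. They studied strongly connected finite-state sources whose next state is determined by the current state and the emitted symbol. They proved that the loss from predicting with only the last $L$ symbols decays exponentially in $L$, whether or not the source has a reset word. Storing these symbols gives a model of size $\varepsilon^{-O(1)}$. We replace this polynomial bound by the exact order. Unlike the exponential decay in $L$, this order distinguishes the two kinds of source.

Marzen and Crutchfield [7] study power laws for the number of predictive features of processes with infinitely many predictive states. Suresh et al. [8] minimise divergence over the probabilities of a given automaton. Ganardi et al. [9] prove a space trichotomy for a different problem, that of testing whether a window of prescribed length lies in a regular language. We know of no earlier determination of the size considered here.

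The orders $1$ and $\log(1/\varepsilon)$ follow from short arguments. Our main contribution is the order $\log^2(1/\varepsilon)$. Here the approximating model has to infer the current position statistically. An unrestricted machine can distinguish two coins with error $\varepsilon$ using $O(\log(1/\varepsilon))$ states [10, 11], and the square is the price of having to forget.

We build on two classical ideas. One is the chain of partitions used by Perles, Rabin and Shamir [12] to analyse definite automata. The other is the theory of relay circuits of Moore and Shannon [13]. Their length-times-width bound is the model for our Lemma 2, and their series–parallel amplification underlies Section 4.

Section 2 fixes the setting and states the classification. Section 3 gives the lower bounds and Section 4 the constructions. We finish with a short discussion. The longer proofs are in the appendices.

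## 2. Describing a DCEG using Words

### 2.1. Entry Positions

Fix a finite event tree $\mathcal T$ with at least two leaves. Let $A$ be the set of its root-to-leaf paths, which we call *outcomes*. Except in Corollary 1, every model is supported by the infinite tree in which a copy of $\mathcal T$ unfolds from each leaf of the preceding copy. This is the TOG$(\emptyset,\mathcal T)$ of Type A in [3]. Throughout, primitive probabilities are positive and stages identify edges that carry the same label.

The situations at which time-slices begin correspond to the words $u\in A^*$. A model is therefore a map $\theta$ assigning to each word $u$ the distribution $\theta(u)$ of the next outcome. Two words $u,u'$ are in the same position exactly when $\theta(uv)=\theta(u'v)$ for all $v\in A^*$.

We call the positions of words *entry positions*. Every position is determined by an entry position and a situation of $\mathcal T$. So the numbers of positions and of entry positions differ by at most a factor depending on $\mathcal T$.

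Now fix a finite DCEG $\mathbb C$ with map $\theta$. For an entry position $q$, write

- $\theta_q$ for the distribution of the next outcome;
- $qu$ for the position reached from $q$ along the word $u$;
- $P_q(u)$ for the probability that the next outcomes spell $u$.

The entry positions visited by a unit form a finite Markov chain. Let $R$ be its set of recurrent states and put $r=|R|$. Then $Ra\subseteq R$ for all $a\in A$. The Cesàro limit $\pi(q)$ of the probability of being at $q$ is positive exactly when $q\in R$.

**Definition 1.** A word $u$ is a **reset word** if $|Ru|=1$. The DCEG is **synchronising** if it has a reset word, and **definite** if all sufficiently long words are reset words.

These standard notions can be checked on the graph. Form the directed graph on pairs of distinct elements of $R$, with an edge $(q,q')\to(qa,q'a)$ whenever $qa\ne q'a$. Then $\mathbb C$ is definite exactly when this graph is acyclic. It is synchronising exactly when every pair is merged by some word, since pairs can then be merged one after another.

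### 2.2. Size and Divergence

An $N$T-DCEG, $N\ge2$, is given by a map $\varphi$ such that $\varphi(u)$ depends only on the last $N-1$ outcomes of $u$ whenever $|u|\ge N-1$. Let $S$ be the set of its positions that contain a word of length at least $N-1$. This is the state space $\mathcal W_{Head}$ of its Markov chain in [3].

**Definition 2.** The **size** of the $N$T-DCEG is $|S|$. Its **divergence rate** from $\mathbb C$ is
$$D(\varphi)=\lim_{t\to\infty}\frac1t\,\mathrm{KL}(P^\theta_t\,\|\,P^\varphi_t),$$
where $P^\theta_t$ and $P^\varphi_t$ are the laws of the first $t$ outcomes. We write $m(\varepsilon)$ for the least size of an $N$T-DCEG with $D(\varphi)\le\varepsilon$, over all $N\ge2$.

Our lower bounds apply to $|S|$, and our upper bounds to the number of all positions of the staged tree. The results therefore hold for either count, and also for the number of vertices of the cyclic subgraph $\mathbb D_H$ of [3]. The graph in [3] draws separate copies of a position in each of the first $N-1$ time-slices. We do not count these copies.

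Call a word $u$ *decisive* if $\varphi(xu)$ is the same for all words $x$ with $|x|\ge N-1$. Denote this common value by $\varphi[u]$.

**Lemma 1.** *The limit $D(\varphi)$ exists, and for every $t\ge0$*
$$D(\varphi)\ \ge\ \sum_{q\in R}\pi(q)\sum_{\substack{u\in A^t\\ u\text{ decisive}}}P_q(u)\,\mathrm{KL}(\theta_{qu}\,\|\,\varphi[u]).\tag{1}$$
*If $t\ge N-1$, then every $u\in A^t$ is decisive and equality holds.*

*Proof.* Let $X_1,X_2,\ldots$ be the outcomes under $\mathbb C$. By the chain rule, $D(\varphi)$ is the Cesàro limit of
$$E\,\mathrm{KL}\big(\theta(X_1\cdots X_i)\,\|\,\varphi(X_1\cdots X_i)\big).$$
For $i\ge N-1+t$, condition on the position after $i-t$ outcomes and on the word $u$ formed by the next $t$. Discard the non-negative terms in which $u$ is not decisive, and average over $i$. If $t\ge N-1$, nothing is discarded, which also proves that the limit exists. ∎

### 2.3. The Three Orders of Growth

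**Theorem 1.** *Let $\mathbb C$ be a finite DCEG with positive probabilities on a TOG$(\emptyset,\mathcal T)$ of Type A. As $\varepsilon\to0$,*
$$m(\varepsilon)=\begin{cases}\Theta(1)&\text{if }\mathbb C\text{ is definite},\\ \Theta(\log(1/\varepsilon))&\text{if }\mathbb C\text{ is synchronising but not definite},\\ \Theta(\log^2(1/\varepsilon))&\text{if }\mathbb C\text{ is not synchronising}.\end{cases}$$
*The constants depend on $\mathbb C$ and its probabilities. The upper bounds are attained using only stages of $\mathbb C$.*

*Proof.* Combine Theorems 2 and 4 below. ∎

In [3] a finite tree $\mathcal T_{-1}$ may precede the first time-slice. Its leaves describe types of unit, which an $N$T-DCEG remembers for ever.

**Corollary 1.** *Let $\mathbb C$ be a finite DCEG with positive probabilities on a TOG$(\mathcal T_{-1},\mathcal T)$ of Type A, and approximate it on the same tree. Then $m(\varepsilon)$ has the largest of the orders that Theorem 1 assigns to the processes unfolding from the leaves of $\mathcal T_{-1}$.*

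*Proof.* After $\mathcal T_{-1}$, an approximating model consists of one $N$T-DCEG for each leaf, and we may use the largest $N$ for all of them. Its divergence rate is an average of theirs with fixed positive weights. Its size lies between the maximum and the sum of their sizes. ∎

## 3. Lower Bounds on the Size of an $N$T-DCEG

Suppose that $r\ge2$, and let $\delta=\min_{q,a}\theta_q(a)$. For distinct $q,q'\in R$, fix a word $v=v(q,q')$ with $\theta_{qv}\ne\theta_{q'v}$. Let $\ell_0$ be the greatest length of these words, and let $\gamma>0$ be the least total variation distance between the corresponding pairs of distributions. The triangle inequality and Pinsker's inequality give, for every distribution $\psi$ on $A$,
$$\max\{\mathrm{KL}(\theta_{qv}\|\psi),\ \mathrm{KL}(\theta_{q'v}\|\psi)\}\ge\gamma^2/2.\tag{2}$$

Put $\kappa=\tfrac12\gamma^2\delta^{\ell_0}\min_{q\in R}\pi(q)$. Keeping a single term of (1), we obtain for $q,q'\in R$ that
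$$qu\ne q'u\ \text{ and }\ u\,v(qu,q'u)\text{ is decisive}\quad\Longrightarrow\quad D(\varphi)\ge\kappa\,\delta^{|u|}.\tag{3}$$

**Theorem 2.** *In the setting of Theorem 1, take any $N$T-DCEG $\varphi$ of size $m$.*

1. *If $\mathbb C$ is not definite, then $D(\varphi)\ge\kappa\,\delta^{m-1}$.*
2. *If $\mathbb C$ is not synchronising, then $D(\varphi)\ge\kappa\,\delta^{r\sqrt m+1}/(m+\ell_0)$.*

*Proof.* See Appendix A. ∎

The idea behind the second bound is to follow an observer who does not know the current position of the $N$T-DCEG. Although that graph has cycles, the observer's uncertainty can be tracked on an acyclic graph with fewer than $m$ non-terminal vertices. An accurate model thus yields an acyclic test between two positions of $\mathbb C$ that never merge. Such a test needs a separate vertex for each pair of orders of magnitude of its two error probabilities.

**Example 1 (continued).** Under Rule 2 the word $0$ is a reset word, but no word $11\cdots1$ is. Under Rule 3 both events permute the wings, so there is no reset word. For Rule 3 we have $\pi=(3/4,1/4)$, $\delta=0.1$, $\gamma=0.2$ and $\ell_0=0$. Every $N$T-DCEG of size $m$ therefore has divergence rate at least $10^{-2\sqrt m}/(2000m)$.

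It is instructive to compare $N$T-DCEGs with context trees [14]. A *context tree* is a finite set $\mathcal K$ of words such that every sufficiently long word has exactly one suffix in $\mathcal K$. This suffix determines the distribution of the next outcome. A context tree thus defines a special kind of $N$T-DCEG.

**Corollary 2.** *In the setting of Theorem 1, suppose that $\mathbb C$ is not synchronising. A context tree with divergence rate at most $\varepsilon$, where $0<\varepsilon<\kappa$, satisfies*
$$|\mathcal K|\ge|A|^{-1}(\kappa/\varepsilon)^{\log|A|/\log(1/\delta)}.$$

*Proof.* Take $p,p'\in R$ that no word merges, and the largest integer $d$ with $\kappa\delta^d>\varepsilon$. By (3), none of the $|A|^d$ words $u\,v(pu,p'u)$ with $u\in A^d$ is decisive. So none has a suffix in $\mathcal K$, and each is an internal vertex of the context tree. A full $|A|$-ary tree has more leaves than internal vertices. Hence $|\mathcal K|\ge|A|^d$. ∎

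## 4. Constructing a Small $N$T-DCEG

We define $\varphi$ through a deterministic machine that reads the outcomes. Words leading to the same machine state are in the same position, so the number of states bounds the number of entry positions. The machine itself may retain information for ever. Only its *output* must be determined by a bounded number of recent outcomes.

### 4.1. A Cascade of Filters

**Example 2.** Take independent bits, each equal to $1$ with probability $p$. Parse them into the blocks $0$, $10$ and $11$, and emit $1$ for the last block and $0$ for the others. This halves each run of ones, rounding down, and produces independent bits with parameter $p^2$. On the input $11\cdots1$ the parser never forgets its phase. Nevertheless, a long suffix of the input determines a long suffix of the output.

Now halve the runs of zeros in the same way. The two steps together use four states. Up to a constant factor, they square $p$ when $p$ is small and square $1-p$ when $p$ is close to $1$. Each repetition therefore quadruples the number of states and roughly doubles the error exponent.

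In general there are more than two candidate positions, and the errors are dependent. Storing a separate candidate at each level of the iteration would cost an unbounded factor. The following filter avoids this by tying the candidates of adjacent levels together.

Take a set of $r$ *labels* and an extra symbol $\bot$. Two symbols *clash* if they are distinct labels.

**Definition 3.** For $n,f\ge3$, the **filter** $F(n,f)$ stores its last input $x$, its last output $z$, and counters $c<n$ and $b<f$. Initially $x=z=\bot$ and $c=b=0$. It processes an input $y$ as follows.

1. If $y=\bot$ or $y$ clashes with $x$, call $y$ a *break*, set $c=0$ and add one to $b$.
2. If $y$ is a label, add one to $c$.
3. If $c=n$, emit $y$ and set $c=b=0$. Otherwise, if $b=f$ or $y$ clashes with $z$, emit $\bot$ and set $b=0$.

It then sets $x=y$, and updates $z$ if it has emitted a symbol. A **cascade** is a sequence of filters, each reading the output of its predecessor.

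A filter compares labels only for equality, so it commutes with any injective renaming of labels.

**Definition 4.** Declare one label *true* and the others *false*. A random sequence of symbols $Y_1,Y_2,\ldots$ adapted to a filtration $(\mathcal F_i)$, with $Y_0=\bot$, is **$(\alpha,\beta)$-reliable** if for all $i\ge0$:

1. $P(Y_{i+1}\text{ is false}\mid\mathcal F_i)\le\alpha$; and
2. $P(Y_{i+1}=\bot\mid\mathcal F_i)\le\beta$ on the event that $Y_i$ is not a false label.

For the output of a filter we use the filtration stopped at the successive emission times.

**Theorem 3.** *For every $r$ there is a constant $C_r$ such that, for every power of two $K\ge32$, some cascade on $r$ labels has the following properties.*

1. *It has at most $C_rK^2$ reachable memory states.*
2. *For some $H\le C_rK^4$, after $H$ or more inputs it has emitted a symbol, and its last output is determined by its last $H$ inputs.*
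3. *It turns a $(2^{-64},2^{-16})$-reliable input into a $(2^{-K},2^{-K})$-reliable output.*

*Proof.* See Appendix B. ∎

### 4.2. The Approximating Model

When $\mathbb C$ is not synchronising, we follow a set of trajectories through its graph that never meet, one of which is the true trajectory. After each occurrence of a fixed marker word, a likelihood test of fixed length guesses which one it is. The cascade amplifies these guesses, and the model predicts from the current position of the trajectory that the cascade selects.

**Theorem 4.** *In the setting of Theorem 1, there is an $N$T-DCEG that uses only stages of $\mathbb C$ and has*

1. *divergence rate $0$, if $\mathbb C$ is definite;*
2. *divergence rate at most $\varepsilon$ and $O(\log(1/\varepsilon))$ positions, if $\mathbb C$ is synchronising;*
3. *divergence rate at most $\varepsilon$ and $O(\log^2(1/\varepsilon))$ positions, in every case.*

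*Proof.* See Appendix C. ∎

**Example 1 (continued).** Under Rule 3 the two trajectories correspond to the two possible wings at some past time. Theorem 4 gives a model with the original two stages and $O(\log^2(1/\varepsilon))$ positions. By Corollary 2, a context tree of the same accuracy needs $\Omega(\varepsilon^{-0.3})$ contexts.

## 5. Conclusions

For non-terminating processes with a repeated event tree and positive probabilities, we have found the exact order of the cost of replacing a finite DCEG by an $N$T-DCEG. This cost can be unbounded even for two positions, so the compactness of finite DCEGs does not carry over to the subclass. On the other hand, it is always $O(\log^2(1/\varepsilon))$. Without a reset word, context trees are much larger, which shows the value of allowing general positions.

Several questions remain. We have not optimised the dependence of the constants on $\mathbb C$, and we have not treated structural zeros or terminating events. Our construction has $N=O(\log^4(1/\varepsilon))$. We do not know whether the optimal size can always be attained with $N=O(\log(1/\varepsilon))$.

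## Appendix A. Proof of Theorem 2

*An $N$T-DCEG of size $m$ has divergence rate at least $\kappa\delta^{m-1}$ if $\mathbb C$ is not definite, and at least $\kappa\delta^{r\sqrt m+1}/(m+\ell_0)$ if $\mathbb C$ is not synchronising.*

As in [12], for $s,s'\in S$ write $s\sim_js'$ if $su=s'u$ for all $u\in A^j$. These equivalence relations become coarser as $j$ grows. The relation $\sim_0$ is equality, and $\sim_{N-1}$ has the single class $S$. Let $\mathcal B$ be the family of all their classes. Any two members of $\mathcal B$ are nested or disjoint, so at most $m-1$ members are not singletons.

For $B\in\mathcal B$, let $h(B)$ be the least $j$ such that $B$ is a class of $\sim_j$. If $|B|>1$ and $a\in A$, then $Ba$ lies within one class of $\sim_{h(B)-1}$. Denote that class by $B*a$. We have $h(B*a)<h(B)$.

Starting from $S$ and applying $*$ along any sequence of outcomes, we therefore never repeat a set, and we reach a singleton within $m-1$ steps. If the word $u$ leads to $\{s\}$, then $Su=\{s\}$. Every word $uv$ is then decisive, with $\varphi[uv]=\varphi_{sv}$.

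For the first claim, there is a word $u$ of length $m-1$ that is not a reset word of $\mathbb C$. Choose $q,q'\in R$ with $qu\ne q'u$. All extensions of $u$ are decisive, so (3) applies.

For the second claim, take $p,p'\in R$ that no word merges. Form the graph of triples reachable from the root $(S,p,p')$ along the edges
$$(B,q,q')\xrightarrow{\ a\ }(B*a,\ qa,\ q'a),\qquad |B|>1.$$
It is acyclic, and it has fewer than $r^2m$ non-terminal vertices. Define two random walks on it. At $(B,q,q')$ the first draws its next outcome from $\theta_q$, and the second from $\theta_{q'}$.

At a terminal vertex $(\{s\},q,q')$ we have $q\ne q'$. Put $v=v(q,q')$. Mark the vertex $2$ if $\mathrm{KL}(\theta_{qv}\|\varphi_{sv})\ge\gamma^2/2$, and mark it $1$ otherwise. In the latter case (2) gives $\mathrm{KL}(\theta_{q'v}\|\varphi_{sv})\ge\gamma^2/2$.

Let $U$ be the set of words leading from the root to a vertex marked $2$. No word of $U$ is a proper prefix of another. So the words $u\,v(pu,p'u)$, $u\in U$, are distinct. They are decisive, and their lengths lie in $\{0,\ldots,m-1+\ell_0\}$. Summing (1) over these lengths gives
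$$(m+\ell_0)D(\varphi)\ge\kappa\sum_{u\in U}P_p(u).$$
Thus the first walk ends at mark $2$ with probability at most $\eta=(m+\ell_0)D(\varphi)/\kappa$. By the same argument for $p'$, the second walk ends at mark $1$ with probability at most $\eta$.

Lemma 2 below, with $k=\lceil r\sqrt m\,\rceil$, now shows that $\eta>\delta^k\ge\delta^{r\sqrt m+1}$. This proves the claim. ∎

**Lemma 2.** *Take a finite rooted acyclic graph whose terminal vertices are marked $1$ or $2$. Take two Markov walks on it, each giving every edge probability at least $\delta\in(0,1)$. From the root, suppose that the first ends at mark $2$, and the second at mark $1$, each with probability at most $\delta^k$, where $k$ is a positive integer. Then there are at least $k^2$ non-terminal vertices.*

*Proof.* Let $e_1(\xi)$ and $e_2(\xi)$ be these two error probabilities for walks started at the vertex $\xi$. For $0\le i,j<k$ put
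$$V_{ij}=\{\xi:\ e_1(\xi)<\delta^i,\ e_2(\xi)<\delta^j\}.$$
This set contains the root and no terminal vertex. By acyclicity, some $\xi\in V_{ij}$ has no child in $V_{ij}$.

Since $e_1(\xi)$ is an average over the children of $\xi$, some child $\xi'$ has $e_1(\xi')<\delta^i$. It follows that $e_2(\xi')\ge\delta^j$, and hence $e_2(\xi)\ge\delta^{j+1}$. By symmetry $e_1(\xi)\ge\delta^{i+1}$. So
$$(e_1(\xi),e_2(\xi))\in[\delta^{i+1},\delta^i)\times[\delta^{j+1},\delta^j).$$
These $k^2$ rectangles are disjoint, so the corresponding vertices are distinct. ∎

## Appendix B. Proof of Theorem 3

*Some cascade with $O(K^2)$ states, whose last output is determined by its last $O(K^4)$ inputs, turns $(2^{-64},2^{-16})$-reliable sequences into $(2^{-K},2^{-K})$-reliable ones.*

We use the three properties of a single filter proved in Lemma 3 below. Write $K=2^{\nu+4}$ with $\nu\ge1$, and let $J$ be the least positive integer with $J(J+1)/2\ge\nu$. Define
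$$d_j=2^j\quad(1\le j<J),\qquad d_J=2^{\nu-J(J-1)/2},\qquad d_{J+1}=1.$$
Then $d_1=2$, $d_j\le2^j$, $d_1\cdots d_J=2^\nu$ and $\sum_j1/d_j<3$. The cascade consists of $F(n_j,f_j)$, $j=1,\ldots,J$, where
$$n_j=d_{j+1}+2,\qquad f_j=d_j+2.$$

**Number of states.** The last input of a filter is the last output of its predecessor. A state of the cascade is therefore a tuple $(z_0;c_1,b_1,z_1;\ldots;c_J,b_J,z_J)$. By Lemma 3(a), $z_{j-1}$ and $z_j$ do not clash, and $c_j=0$ if $z_{j-1}=\bot$.

Among the initial segments ending with $z_j$ that obey these constraints, let $G_j$ end in a label and $G'_j$ end in $\bot$. Then $G_0=r$, $G'_0=1$ and
$$G_j\le f_j(n_jG_{j-1}+rG'_{j-1}),\qquad G'_j\le f_j(n_jG_{j-1}+G'_{j-1}).$$
The number of states is thus at most
$$2r\prod_{j=1}^Jf_j(n_j+r)\ \le\ 2r\,e^{3r+12}\,4^\nu\ \le\ C_rK^2,\tag{4}$$
where $C_r=2re^{3r+12}$. Here we used $d+t\le de^{t/d}$ and $\sum_j1/d_j<3$.

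**Dependence on the input.** Apply Lemma 3(b) to each filter in turn, beginning with $h=1$ at the last one. This shows that $H=\prod_j4n_jf_j$ has the required property. Since $J\le\nu$, (4) gives $H\le C_rK^4$.

**Reliability.** Put $K_j=16\,d_1\cdots d_j$. Then $K_0=16$, $K_1=32$ and $K_J=K_{J+1}=K$. For $1\le j\le J$ we have
$$2n_jf_j\le2n_j^{f_j-1}\le2^{K_{j-1}}.\tag{5}$$
The first inequality holds because $n_j,f_j\ge3$. The second follows from
$$1+(2^j+1)(j+2)\le16\cdot2^{j(j-1)/2}.$$
This reads $10\le16$ for $j=1$ and $21\le32$ for $j=2$. Each further increase of $j$ multiplies the left side by at most $4$ and the right side by at least $4$.

We claim that the output of filter $j$ is $(2^{-2K_{j+1}},2^{-K_j})$-reliable. For $j=0$ this is the hypothesis on the input. If it holds for $j-1$, then Lemma 3(c) and (5) bound the two parameters for filter $j$ by
$$\big(n_jf_j2^{-2K_j}\big)\,2^{-2K_{j+1}}\le2^{-2K_{j+1}}$$
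and
$$\big(n_jf_j2^{-K_j}+n_j^{f_j-1}2^{-K_{j-1}}\big)\,2^{-K_j}\le2^{-K_j}.$$
The case $j=J$ completes the proof. ∎

**Lemma 3.** *The filter $F(n,f)$ has the following properties.*

*(a) Any $nf$ consecutive inputs produce an emission. After every step, $x$ and $z$ do not clash, and $c=0$ if $x=\bot$. After every emission, $b=0$ and $c\le1$.*

*(b) If two input words share their last $4hnf$ symbols, where $h\ge1$, then their outputs have length at least $h$ and share their last $h$ symbols.*

*(c) An $(\alpha,\beta)$-reliable input gives an $\big(nf\alpha^{n-1},\ nf\alpha+(n\beta)^{f-1}\big)$-reliable output.*

*Proof.* (a) Any $n$ consecutive inputs without a break cause a label to be emitted. So $nf$ inputs without an emission would contain $f$ breaks, and these force an emission.

An input that clashes with $z$ causes either itself or $\bot$ to be emitted. Hence $x$ and $z$ never clash after a step. The input $\bot$ sets $c=0$.

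Every emission sets $b=0$, and emitting a label sets $c=0$. If $\bot$ is emitted because $b=f$, then $y$ is a break, so $c\le1$. If it is emitted because $y$ clashes with $z$, then $y\ne x$. So either $x=\bot$ or $y$ is a break, and again $c\le1$.

(b) Write the common suffix as $u_1u_2u_3$. Here $u_1$ is its longest prefix consisting of repetitions of one label, and may be empty. The next symbol, if there is one, is a break in both runs of the filter. From then on $c$ is the same in both runs, so labels are emitted at the same steps.

Let $u_2$ extend from this break up to and including the first step that emits a label, or to the end if there is none. If $u_3$ is non-empty, the two runs have the same state at its start, so they emit the same symbols during $u_3$. There are three cases.

- If $|u_3|\ge hnf$, then at least $h$ symbols are emitted during $u_3$, and the claim follows.
- If $|u_2|>hnf$, then during $u_2$ each run emits at least $h$ copies of $\bot$. These are followed either by the same label in both runs or by nothing. Again the claim follows.
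- Otherwise $u_1$ consists of more than $2hnf$ copies of a label $y$. After its first symbol, each run emits only $y$ during $u_1$, and does so at least $h$ times. Both runs finish $u_1$ with $b=0$ and $x=z=y$. Their values of $c$ may differ, but the next input is a break and overwrites $c$. So all later emissions agree.

(c) Condition on the past at time zero or at an emission time. By (a), we have $c\le1$ and $b=0$, and the next emission occurs within $nf$ inputs. It can be a false label only if $n-1$ consecutive inputs among these are false. This has probability at most $nf\alpha^{n-1}$.

Now suppose that $z$ is not false. Except with probability at most $nf\alpha$, none of the next $nf$ inputs is false. In that event no input clashes with $z$ before the next emission. So this emission is $\bot$ only if $f$ breaks occur with no label emitted.

Successive breaks are then at most $n$ inputs apart. Moreover, each break after the first is a $\bot$ whose predecessor is not false. Given the past at any stopping time, such a $\bot$ occurs within the next $n$ inputs with probability at most $n\beta$. Applying this $f-1$ times gives the term $(n\beta)^{f-1}$. ∎

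## Appendix C. Proof of Theorem 4

*Using only stages of $\mathbb C$, divergence rate $0$ is attainable if $\mathbb C$ is definite. Rate at most $\varepsilon$ is attainable with $O(\log(1/\varepsilon))$ positions if $\mathbb C$ is synchronising, and with $O(\log^2(1/\varepsilon))$ positions in every case.*

Fix $q_*\in R$. Each construction has the form $\varphi(u)=\theta_{g(u)}$ for an estimate $g(u)\in R$, so it uses only stages of $\mathbb C$. Suppose that $g(u)$ depends only on the last $M\ge1$ outcomes whenever $|u|\ge M$. Then $\varphi$ is an $N$T-DCEG with $N=M+1$. Since $\mathrm{KL}(\theta_q\|\theta_{q'})\le\log(1/\delta)$, Lemma 1 gives
$$D(\varphi)\le\log(1/\delta)\,\max_{q\in R}\,P_q\{u\in A^M:\ g(u)\ne qu\}.\tag{6}$$

**The definite case.** Take $g(u)=q_*u$, and choose $M$ so that every word of length $M$ is a reset word. The right side of (6) is zero. From now on we may assume $r\ge2$.

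**The synchronising case.** Let $w$ be a reset word and $L$ a positive integer. If the last occurrence of $w$ in $u$ is followed by a word $v$ with $|v|<L$, put $g(u)=q_*wv$. Otherwise put $g(u)=q_*$. We can take $M=L+|w|-1$.

A machine computes $g$ by storing the last $|w|$ outcomes, an element of $R$, and the time since the last occurrence of $w$, capped at $L$. It has $O(L)$ states. The estimate in (6) is correct whenever $u$ contains $w$. So it fails with probability at most $(1-\delta^{|w|})^{\lfloor L/|w|\rfloor}$, and $L=O(\log(1/\varepsilon))$ suffices.

**The general case.** We proceed in five steps. The quantities $\ell$, $w$ and $L$ chosen below depend only on $\mathbb C$.

*Step 1: markers and tracks.* Distinct positions in $R$ give distinct laws on $A^{\ell_0+1}$. Therefore
$$\rho=\max_{q\ne q'\in R}\ \sum_{u\in A^{\ell_0+1}}\sqrt{P_q(u)P_{q'}(u)}<1.$$
Choose a multiple $\ell$ of $\ell_0+1$ with $r\rho^{\ell/(\ell_0+1)}\le2^{-64}$. Take a word $w_0$ minimising $|Rw_0|$ and two distinct outcomes $a,a'$. Put
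$$w=w_0\,a^\ell a',\qquad I=Rw.$$
The size $|I|$ is also minimal, so every word acts injectively on $I$.

Call $t$ a *marker time* if the first $t$ outcomes end with $w$. Marker times are more than $\ell$ apart, because the $\ell$ outcomes preceding the final $a'$ all equal $a$.

From the first marker time onwards, follow the $|I|$ trajectories in $\mathbb C$ that start at the elements of $I$ and are driven by the observed outcomes. We call them *tracks*. They never meet. At every marker time they lie in $Rw=I$, and so they occupy all of $I$. If the process starts in $R$, its own trajectory is one of them. We declare that track true.

Because elements of $I$ never merge, conditioning on successive blocks of length $\ell_0+1$ gives
$$\sum_{u\in A^\ell}\sqrt{P_q(u)P_{q'}(u)}\le\rho^{\ell/(\ell_0+1)}\qquad(q\ne q'\in I).$$
The left side is at least $P_q\{u\in A^\ell:P_{q'}(u)\ge P_q(u)\}$. So the maximum likelihood estimate of a starting position in $I$, based on $\ell$ outcomes, is wrong with probability at most $2^{-64}$. We break ties by a fixed order on $I$.

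*Step 2: a reliable sequence of guesses.* Choose $L>\ell$ with
$$(1-\delta^{|w|})^{\lfloor(L-\ell)/|w|\rfloor}\le2^{-16}.$$
Let $\sigma(t)$ be the latest marker time not exceeding $t$, or $0$ if there is none. Define a *base sequence*, whose labels are tracks, by two rules.

- If $\sigma(t)>0$ and $t-\sigma(t)=\ell$, estimate the position at time $\sigma(t)$ from the last $\ell$ outcomes. Emit the track that occupied this position at that time.
- If $t-\sigma(t)$ is a positive multiple of $L$, emit $\bot$.

Every marker time is followed by a guess exactly $\ell$ steps later. Any $L+\ell$ consecutive times include an emission.

Start the process at $q\in R$, and condition on the past at time zero or at an emission time. No guess is then pending. The next symbol can be false only if the guess following the next marker time is wrong. By the strong Markov property this has probability at most $2^{-64}$. The next symbol can be $\bot$ only if $w$ does not occur within the next $L-\ell$ outcomes. This has probability at most $2^{-16}$. So the base sequence is $(2^{-64},2^{-16})$-reliable.

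*Step 3: the estimate and its number of states.* Feed the base sequence into the cascade of Theorem 3. If the last output of the cascade is a track, let $g(u)$ be the current position of that track. Otherwise let $g(u)=q_*$.

To produce the base sequence, a machine stores the last $|w|$ outcomes, whether a marker has occurred, and the value of $t-\sigma(t)$ both modulo $L$ and capped at $\ell+1$. This takes a number of states independent of $K$.

The machine represents each track stored in the cascade by its current position, and updates this position with each outcome. Since tracks never meet, this is an injective renaming of labels into $R$. Hence $g$ is computed with $O(K^2)$ states.

*Step 4: the estimate forgets.* Take $H$ from Theorem 3 and put
$$M=|w|+\ell+2H(L+\ell)=O(K^4).$$
Consider two histories with a common suffix $u$ of length $M$. In both, name each track by the position it occupies at the end. Write $u=u_1u_2$, where $u_1$ is the shortest prefix of $u$ ending with $w$, or $u_1=u$ if there is none.

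The base symbols emitted during $u_2$ are the same in both histories. Any marker time within $u_1$, other than its end, lies among its first $|w|-1$ outcomes. So after the first $|w|+\ell$ outcomes of $u_1$, only $\bot$ is emitted during $u_1$.

If $|u_2|\ge H(L+\ell)$, at least $H$ symbols are emitted during $u_2$. Otherwise $|u_1|\ge|w|+\ell+H(L+\ell)$, and in both histories the symbols emitted during $u_1$ end with $H$ copies of $\bot$. In either case the last $H$ base symbols agree. By Theorem 3 the last outputs of the cascade agree, and so do the values of $g$.

*Step 5: the divergence.* Start at any $q\in R$. During the first $M$ time-slices the cascade emits at least one and at most $M$ symbols. Its output is $(2^{-K},2^{-K})$-reliable.

If one of its first $M$ outputs is not the true track, then the first such output has a predecessor that is not false. This event therefore has probability at most $2M\,2^{-K}$. Outside it the estimate is correct. By (6),
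$$D(\varphi)\le2M\,2^{-K}\log(1/\delta)=O(K^42^{-K}).$$
A power of two $K=O(\log(1/\varepsilon))$ makes this at most $\varepsilon$. By Step 3 the model then has $O(\log^2(1/\varepsilon))$ positions. ∎
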